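# Price-Based Bandwidth Allocation in Ad Hoc Networks with Packet Loss: Sharp Step Size Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study price adaptation in an ad hoc network where overloaded relays drop packets and each relay observes only the traffic that reaches it. We assume fixed routes with at most $h$ relays, fluid traffic, synchronous updates, and price-taking users with smooth, strongly concave utilities. We show that a variant of the algorithm of Qiu and Marbach converges geometrically, in both prices and rates, to a social optimum, whichever packets are dropped. This requires small steps, and a bound on the ratio of the step size for lowering a price to that for raising it. For proportional dropping, with steps normalized by a positive relay capacity, the critical ratio is $\min_{1\le u<h}2(u+1)/(u(h-u))\sim 2/h$, regardless of network size. Both bounds are sharp: above them there are networks on which the rates fail to converge for all sufficiently small steps.

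## I. Introduction

The users of an ad hoc network depend on one another to deliver their packets. Forwarding consumes bandwidth that a user could spend on its own traffic, so it is natural to let relays charge for it. Qiu and Marbach [1] proposed an algorithm in which each user measures the traffic it is asked to relay, raises its price when it is overloaded, and lowers its price otherwise. Their main result states that the transmission rates converge to the allocation that maximizes the total utility. It gives no rate of convergence and does not assert that the prices converge.

An overloaded relay drops packets, and these never reach the later relays on their routes. The model of [1] allows for such loss. The convergence argument given there, however, is that of Kelly *et al.* [2], which identifies the measured excess demand with the negative gradient of a dual function. Upstream loss invalidates this identification. A relay behind a bottleneck may see spare capacity and cut its price when the sources are already sending too much. The error is of the same order as the gradient, so small steps do not remove it.

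In this paper we prove convergence with loss taken into account, using no information beyond that available in [1]. We make two changes to the algorithm. Users have separate step sizes for raising and lowering prices, and they do not fill momentarily spare capacity with extra traffic of their own (Section VII allows them to fill a fraction of it). For fixed routes, synchronous updates and smooth, strongly concave utilities, we find the critical ratio of the two step sizes, in the worst case over networks. Below it, prices and rates converge geometrically for small steps. Above it, convergence can fail for all small steps. We also give a network on which the unmodified algorithm of [1] fails to converge.

Without loss, the price update is the dual gradient method, which is well understood. Low and Lapsley [3] proved convergence of the rates. Luo and Tseng [4] obtained a geometric rate from an error bound, and Necoara and Nedelcu [5] gave global geometric rates. The last step of our convergence proof is the error bound argument of these authors. Our contributions are the two descent inequalities that hold under loss, and the matching examples.

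Unequal step sizes were used by Turan and Alizadeh [6] for a different purpose. Their method avoids overload altogether, by means of safe initial prices, safety margins and vanishing steps, and has regret $O(\sqrt T)$ over $T$ steps. Loss along a route is modeled by Garg and Young [7] for an end-to-end protocol that approximately maximizes throughput, and by Bonald *et al.* [8] for networks without congestion control. Cai *et al.* [9] treat non-conserved flows by a hop-by-hop primal-dual method, with a price for each flow at each node. We know of no earlier sharp convergence condition for the dual algorithm driven by the traffic that actually arrives.

Section II gives the model and Section III the algorithm. Section IV recalls what we need from the lossless theory. We prove convergence in Section V and sharpness in Section VI. Section VII contains two extensions.

## II. Pricing Model

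Let $\mathcal N=\{1,\dots,N\}$ be the set of users. The route $r_n$ of user $n$ is a fixed ordered list, possibly empty, of distinct users other than $n$ who relay its traffic. Every route has at most $h$ relays, where $h\ge2$. Let $G(n)=\{m:n\in r_m\}$, and call $n$ a *relay* if $G(n)\neq\emptyset$. Let $V(n)$ be the set of relays that precede $n$ on at least one route.

User $n$ has capacity $C_n>0$ and sends its own traffic at a rate $x_n\in[0,X_n]$, where the peak rate satisfies $0<X_n\le C_n$. In [1], $X_n=C_n$. User $n$ charges $\mu_n\ge0$ per unit of relayed flow. We write

$$\lambda_n=\sum_{m\in r_n}\mu_m,\qquad \pi_n=\mu_n+\lambda_n,\qquad [t]^+=\max\{t,0\}.$$

### A. User Utility and Demand Functions

The following assumption is in force throughout.

**Assumption 1:** The utility function $U_n$ is twice continuously differentiable on $[0,X_n]$, with $U_n(0)=0$ and $U_n''<0$ on this interval.

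The demand function

$$D_n(\pi)=\arg\max_{0\le x\le X_n}\{U_n(x)-\pi x\}$$

is then nonincreasing and Lipschitz continuous. As in the numerical study of [1], $U_n'(X_n)$ may be positive.

### B. External Demand

A user serves its own traffic first, which leaves the capacity $c_n=C_n-x_n$ for relaying. Given the rates $x$, a *traffic pattern* consists of numbers $i_{mn}\ge y_{mn}\ge0$, $m\in G(n)$. These are the rates at which the traffic of user $m$ enters and leaves relay $n$. At the first relay of $r_m$ we have $i_{mn}=x_m$, and at each later relay $i_{mn}$ is the rate leaving the previous one. The external demand $i_n=\sum_m i_{mn}$ and the relayed rate $y_n=\sum_m y_{mn}$ satisfy

$$y_n=\min\{i_n,c_n\}.$$

Thus a relay drops only its excess, but it may choose freely whose packets to drop.

Dropping is *proportional* if $y_{mn}=\sigma_n i_{mn}$, where $\sigma_n=c_n/i_n$ when $i_n>c_n$ and $\sigma_n=1$ otherwise. Since routes may form cycles, we check that this determines the traffic.

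**Lemma 1:** For every $x$ there is exactly one traffic pattern with proportional dropping.

*Proof:* A relay with $c_n=0$ forwards nothing. By cutting routes just before such relays and discarding flows of rate zero, we may assume that all relevant $c_n$ and $x_m$ are positive. Brouwer's theorem gives a fixed point of the continuous map $\sigma\mapsto(c_n/\max\{c_n,i_n(\sigma)\})_n$ of the unit cube. Every fixed point is positive.

Let $\sigma,\sigma'$ be two fixed points. If $\sigma_n<\sigma_n'$, then $y_n=c_n\ge y_n'$, and symmetrically. Hence

$$\sum_n(y_n'-y_n)\log(\sigma_n'/\sigma_n)\le0.$$

On route $r_m$, let $p_j,p_j'$ be the products of the first $j$ factors of $\sigma,\sigma'$. Put $t_j=\log(p_j'/p_j)$ and $\psi(t)=e^t-1-t$. The route contributes to the sum above

$$x_m\sum_jp_j\psi'(t_j)(t_j-t_{j-1})\ \ge\ x_m\sum_jp_j\big(\psi(t_j)-\psi(t_{j-1})\big)\ \ge\ 0.$$

The second inequality follows by summation by parts, since $p_j$ is nonincreasing and $\psi\ge0=\psi(t_0)$. The first is convexity, and it is strict unless all $t_j$ vanish. Therefore $\sigma=\sigma'$. ■

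### C. System and User Optimization Problems

The social welfare problem is

$$\max\sum_nU_n(x_n)\quad\text{subject to}\quad x_n+\sum_{m\in G(n)}x_m\le C_n,\quad 0\le x_n\le X_n. \tag{1}$$

Let $x^*$ be its unique solution, and put $y_n^*=\sum_{m\in G(n)}x_m^*$. Let $\mathcal M$ be the set of price vectors $\mu\ge0$ such that

$$x_n^*=D_n(\mu_n+\lambda_n),\qquad \mu_n(C_n-x_n^*-y_n^*)=0,\qquad n\in\mathcal N. \tag{2}$$

These are the Lagrange multipliers of (1), so $\mathcal M$ is nonempty. They are also the equilibrium prices of [1]. At such prices, $(x_n^*,y_n^*)$ maximizes the net benefit $U_n(x_n)-\lambda_nx_n+\mu_ny_n$ subject to $x_n+y_n\le C_n$.

In [1], price-taking behavior is derived in the limit of very elastic external demand. We take this behavior as given.

### D. Results

Let $\alpha_n^+$ and $\alpha_n^-$ be the step sizes with which user $n$ raises and lowers its price. Define

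$$\Theta=(h-1)\max_n\ \alpha_n^-\sum_{m\in V(n)}\frac1{\alpha_m^+},\qquad\quad \beta_h=\min_{u\in\{1,\dots,h-1\}}\frac{2(u+1)}{u(h-u)}. \tag{3}$$

Our main result, Proposition 1, gives geometric convergence of prices and rates for small steps in two settings.

(a) The dropping is arbitrary, the steps are constant, and $\Theta<4$.

(b) The dropping is proportional, and relays have $X_n<C_n$ and use $\alpha_n^+=\alpha/c_n$ and $\alpha_n^-=\alpha\beta/c_n$, with $\beta<\beta_h$.

Proposition 2 shows that neither $4$ nor $\beta_h$ can be increased, for any $h$. The first values of $\beta_h$ are as follows.

| $h$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $\beta_h$ | 4 | 2 | 4/3 | 1 | 3/4 | 3/5 | 1/2 |

In setting (b), equal steps ($\beta=1$) therefore converge on every network with at most four relays per route, and can fail with six. We always have $\beta_h>2/h$, and taking $u=\lfloor\sqrt h\rfloor$ shows that $h\beta_h\to2$.

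## III. Iterative Algorithm

The algorithm starts from any prices $\mu^0\ge0$. As in [1], the traffic settles between price updates.

### A. Bandwidth Allocation

At step $k$, user $n$ sends at rate

$$x_n^k=D_n(\mu_n^k+\lambda_n^k).$$

It observes its external demand $i_n^k$ in a traffic pattern for $x^k$, and relays $y_n^k=\min\{i_n^k,c_n^k\}$. Unless we specify proportional dropping, the pattern may be chosen arbitrarily at each step.

### B. Price Update

User $n$ computes its observed excess demand $g_n^k=D_n(\mu_n^k+\lambda_n^k)+i_n^k-C_n$ and sets

$$\mu_n^{k+1}=\big[\mu_n^k+\alpha_ng_n^k\big]^+,\qquad \alpha_n=\begin{cases}\alpha_n^+&g_n^k>0,\\ \alpha_n^-&g_n^k\le0.\end{cases} \tag{4}$$

All step sizes lie in a fixed interval $[\alpha_{\min},\alpha_{\max}]$ with $\alpha_{\min}>0$. They are *constant* if they do not depend on $k$. They are *normalized, with ratio $\beta$,* if every relay has $X_n<C_n$ and uses

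$$\alpha_n^+=\alpha/c_n^k,\qquad \alpha_n^-=\alpha\beta/c_n^k,$$

while all other users use the step size $\alpha$. A user who relays nothing never raises its price.

The algorithm of [1] is (4) with constant steps $\alpha_n^+=\alpha_n^-$, except that user $n$ also sends extra traffic of its own at the rate

$$\min\big\{[-g_n]^+,\ D_n(\lambda_n)-D_n(\mu_n+\lambda_n)\big\}. \tag{5}$$

## IV. Price-Based Bandwidth Allocation without Loss

The dual function of (1) is

$$\Phi(\mu)=\sum_n\max_{0\le x\le X_n}\{U_n(x)-\pi_nx\}+\sum_n\mu_nC_n .$$

It is convex. Its minimum $\Phi^*$ over $\mu\ge0$ is the optimal value of (1), and is attained exactly on $\mathcal M$. Its sublevel sets in $\mu\ge 0$ are bounded, because $\Phi(\mu)\ge\sum_n\mu_nC_n$. Its gradient is $-e(\mu)$, where

$$e_n(\mu)=D_n(\pi_n)+\sum_{m\in G(n)}D_m(\pi_m)-C_n$$

is the excess demand that user $n$ would see without loss. Let $L$ be a Lipschitz constant of $\nabla\Phi$. The usual step size condition without loss, also used in [1], is $\alpha_nL<2$.

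We need an error bound of the type in [4], [5], and include its short proof.

**Lemma 2:** On each bounded set of prices $\mu\ge0$ there is a constant $\xi>0$ such that $\Phi(\mu)-\Phi^*\ge\xi\operatorname{dist}(\mu,\mathcal M)^2$.

*Proof:* Rearranging gives a sum of nonnegative terms,

$$\Phi(\mu)-\Phi^*=\sum_n\max_x\{U_n(x)-U_n(x_n^*)-\pi_n(x-x_n^*)\}+\sum_n\mu_n(C_n-x_n^*-y_n^*).$$

The set $\Pi_n=\{\pi\in\mathbb R:D_n(\pi)=x_n^*\}$ is either the point $U_n'(x_n^*)$ or a closed half-line with that endpoint. Suppose that $d=\operatorname{dist}(\pi_n,\Pi_n)>0$. Then $x$ can be moved from $x_n^*$ in the direction of the sign of $U_n'(x_n^*)-\pi_n$. Since $d$ and $U_n''$ are bounded, there is a fixed $t>0$ such that a move of length $td$ stays in $[0,X_n]$ and gains at least $td^2/2$.

In the second sum, each term with $x_n^*+y_n^*<C_n$ is at least a constant times $\mu_n^2$. Thus $\Phi-\Phi^*$ is at least a constant times the square of the largest violation of the linear conditions defining $\mathcal M$. Hoffman's theorem [10] states that the distance to a nonempty polyhedron is at most a constant times this largest violation. ■

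## V. Convergence Analysis

We first examine a single step, and omit the index $k$. Let $\Delta=\mu^{k+1}-\mu^k$, let $O=\{n:g_n>0\}$ be the set of overloaded relays, and put

$$W^+=\sum_{n\in O}\Delta_n^2/\alpha_n^+,\qquad W^-=\sum_{n\notin O}\Delta_n^2/\alpha_n^- .$$

Relay $n$ drops traffic at the rate $[g_n]^+$. Let $\ell_n=\sum_{m\in G(n)}(x_m-i_{mn})\ge0$ be the traffic lost on its way to $n$. Then

$$e_n=g_n+\ell_n,\qquad g_n\Delta_n\ge\Delta_n^2/\alpha_n,\qquad \ell_n\le\sum_m[g_m]^+\le\|\Delta\|_1/\alpha_{\min}. \tag{6}$$

The terms $\ell_n\Delta_n$ with $n\notin O$ work against the descent of $\Phi$. We show that the price increases at the overloaded relays outweigh them, in the sense that for some $\gamma<1$,

$$e\cdot\Delta\ \ge\ (1-\gamma)(W^++W^-). \tag{7}$$

### A. Descent under Arbitrary Dropping

**Lemma 3:** For every traffic pattern, (7) holds with $\gamma=\sqrt\Theta/2$.

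*Proof:* Let $d_{jn}$ be the rate at which relay $j$ drops traffic of flows that visit $n$ after $j$. Then

$$\ell_n=\sum_{j\in V(n)}d_{jn},\qquad d_{jn}\le[g_j]^+,\qquad \sum_nd_{jn}\le(h-1)[g_j]^+ .$$

By the Cauchy–Schwarz inequality and (3),

$$\sum_n\alpha_n^-\ell_n^2\le\frac{\Theta}{h-1}\sum_{j,n}\alpha_j^+d_{jn}^2\le\Theta\sum_{j\in O}\alpha_j^+g_j^2=\Theta W^+ .$$

A second application, together with (6), gives

$$e\cdot\Delta\ge W^++W^--\sum_{n\notin O}\ell_n|\Delta_n|\ge W^++W^--\sqrt{\Theta W^+W^-}.$$

Finally, $2\sqrt{W^+W^-}\le W^++W^-$. ■

### B. Descent under Proportional Dropping

Under proportional dropping we can compare the two effects route by route. This removes the dependence on the number of upstream relays.

**Lemma 4:** Suppose that dropping is proportional, and that $c_n>0$ and

$$\alpha_n^-c_n\le\beta\,\alpha_m^+c_m \tag{8}$$

for all relays $m,n$, where $0<\beta<\beta_h$. Then (7) holds with $\gamma=\sqrt{\beta/\beta_h}$.

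*Proof:* Let $a$ be the minimum of $\alpha_m^+c_m$ over the relays. For $m\in G(n)$, let $p_{mn}$ be the product of the factors $\sigma_j$ preceding $n$ on $r_m$, so that $i_{mn}=x_mp_{mn}$. Put

$$J_n=\sum_{m\in G(n)}x_m\big(1-\sqrt{p_{mn}}\big)^2,\qquad \Omega=\sum_{n\in O}e_n\Delta_n .$$

By (6), $\Omega\ge W^+$. We first prove that

$$\Omega\ge a\beta_h\sum_{n\notin O}J_n. \tag{9}$$

For $n\in O$ we have $c_n=\sigma_ni_n$, and therefore

$$\Delta_n\ge a(1/\sigma_n-1),\qquad e_n=\sum_{m\in G(n)}x_m(1-p_{mn}\sigma_n).$$

A route with no overloaded relay contributes to neither side of (9). Consider a route $r_m$ with $u\ge1$ overloaded relays. Let $p_j$ be the fraction of its traffic that survives the first $j$ of them, with $p_0=1$, and let $z_j=1-\sqrt{p_j}$. Its contribution to $\Omega$ is at least $ax_m$ times

$$\begin{aligned}\sum_{j=1}^u\Big(\frac{p_{j-1}}{p_j}-1\Big)(1-p_j)&=\sum_{j=1}^u(z_j-z_{j-1})z_j\,\frac{(\sqrt{p_{j-1}}+\sqrt{p_j})(1+\sqrt{p_j})}{p_j}\\ &\ge4\sum_{j=1}^u(z_j-z_{j-1})z_j=2z_u^2+2\sum_{j=1}^u(z_j-z_{j-1})^2\\ &\ge2(1+1/u)z_u^2\ \ge\ \beta_h(h-u)z_u^2 .\end{aligned}$$

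The route has at most $h-u$ other relays, and it contributes at most $x_mz_u^2$ to $J_n$ at each. This proves (9).

Now let $n\notin O$ be a relay, and write $\Delta_n=-\alpha_n^-c_nt$. By (4), $0\le t\le1$ and $i_n\le c_n(1-t)$. The triangle inequality for the vectors $(\sqrt{x_m})_m$ and $(\sqrt{x_mp_{mn}})_m$ gives

$$e_n+c_n=\sum_{m\in G(n)}x_m\le\Big(\sqrt{c_n(1-t)}+\sqrt{J_n}\Big)^2 .$$

Using $2t\sqrt{c_n(1-t)J_n}\le\gamma c_nt^2+(1-t)J_n/\gamma$ and $\gamma<1$, we obtain

$$te_n\le-c_nt^2+2t\sqrt{c_n(1-t)J_n}+tJ_n\le-(1-\gamma)c_nt^2+J_n/\gamma .$$

Multiplying by $-\alpha_n^-c_n$ and applying (8) yields

$$e_n\Delta_n\ge(1-\gamma)\Delta_n^2/\alpha_n^--\beta aJ_n/\gamma .$$

By (6), this also holds for a user who relays nothing, since then $\ell_n=J_n=0$. We sum over $n\notin O$ and use (9) and $\beta/\beta_h=\gamma^2$. The result is $e\cdot\Delta\ge\Omega+(1-\gamma)W^--\gamma\Omega$, which implies (7). ■

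### C. System Properties

We can now prove the main result.

**Proposition 1:** Suppose that one of the following holds.

(a) The steps are constant, $\Theta<4$, and $\gamma=\sqrt\Theta/2$. The dropping is arbitrary.

(b) The dropping is proportional, $X_n<C_n$ at every relay, (8) holds at every step for a fixed $\beta\in(0,\beta_h)$, and $\gamma=\sqrt{\beta/\beta_h}$.

Suppose also that $\alpha_{\max}L<2(1-\gamma)$. Then for every run of the algorithm there are $\mu^*\in\mathcal M$, $K<\infty$ and $q<1$ such that

$$\|\mu^k-\mu^*\|+\|x^k-x^*\|+\|y^k-y^*\|+\sum_n[g_n^k]^+\le Kq^k,\qquad k\ge0.$$

In particular, the total traffic dropped during the run is finite.

*Proof:* Put $\Phi_k=\Phi(\mu^k)-\Phi^*$. By Lemma 3 or Lemma 4, and the Lipschitz continuity of $\nabla\Phi$,

$$\Phi_k-\Phi_{k+1}\ge e(\mu^k)\cdot\Delta^k-\frac L2\|\Delta^k\|^2\ge\Big(\frac{1-\gamma}{\alpha_{\max}}-\frac L2\Big)\|\Delta^k\|^2 . \tag{10}$$

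The last constant is positive, so the prices remain in a bounded set.

Let $\bar\mu$ be the point of $\mathcal M$ nearest to $\mu^{k+1}$. The projection in (4) satisfies

$$g_n^k(\bar\mu_n-\mu_n^{k+1})\le\Delta_n^k(\bar\mu_n-\mu_n^{k+1})/\alpha_n .$$

By (6) and Lipschitz continuity, $\|e(\mu^{k+1})-g^k\|\le K_1\|\Delta^k\|$. Here and below the constants do not depend on $k$. Convexity now gives

$$\Phi_{k+1}\le e(\mu^{k+1})\cdot(\bar\mu-\mu^{k+1})\le K_2\|\Delta^k\|\operatorname{dist}(\mu^{k+1},\mathcal M).$$

By Lemma 2 and (10),

$$\Phi_{k+1}\le K_3\|\Delta^k\|^2\le K_4(\Phi_k-\Phi_{k+1}).$$

Hence $\Phi_k$ decays geometrically, and by (10) so does $\|\Delta^k\|$. The prices therefore converge geometrically, and their limit lies in $\mathcal M$. The bound for $x^k$ follows from (2) and the Lipschitz continuity of demand. The bound for the dropped traffic follows from (6), and these two bounds give the one for $y^k$. ■

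If no route has more than one relay, then $\Theta=0$ and we recover the lossless condition $\alpha_nL<2$.

**Corollary 1:** Under proportional dropping, the conclusion of Proposition 1 holds for all sufficiently small $\alpha$ in each of the following cases.

1. The steps are normalized, with ratio $\beta<\beta_h$.
2. The steps are $\alpha_n^+=\alpha/C_n$ and $\alpha_n^-=\alpha\beta/C_n$, every relay has $X_n\le\nu C_n$, and $0<\beta<(1-\nu)\beta_h$.

*Proof:* Condition (8) holds with ratio $\beta$ in the first case, and with ratio $\beta/(1-\nu)$ in the second. ■

## VI. Sharpness of the Step Size Conditions

Our examples use the familiar congestion collapse of a ring (see [11]), in which offering more traffic reduces the traffic that leaves the ring. We place further relays behind the ring. When the ring is overloaded, these relays cut their prices faster than the ring raises its own, and the overload grows. A slowly increasing side traffic keeps pushing the ring back into overload.

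### A. A Two-Dimensional Recursion

The next lemma isolates this mechanism. The variables $P$ and $Q$ will measure the prices in and behind the ring, and $f$ the shortfall of the side traffic.

**Lemma 5:** Let $M\ge1$, $\varepsilon=1/(32M^4)$, $\eta=\varepsilon/(16M^3)$ and $0<\alpha\le1/(3M)$. Suppose that $f_k>0$ and

$$\begin{gathered}E_k=-P_k-Q_k-f_k,\qquad Z_k=-P_k-(1+\varepsilon)Q_k-\kappa_k[E_k]^+,\\ P_{k+1}=P_k+\alpha a_kE_k,\qquad Q_{k+1}=Q_k+\alpha b_kZ_k,\qquad f_{k+1}=(1-\alpha\eta_k)f_k,\end{gathered}$$

where $a_k,\ b_k,\ \kappa_k-1\in[1/M,M]$ and $\eta_k\in[\eta,2\eta]$. Suppose also that

$$b_k(\kappa_k-1)-a_k\ge1/M\quad\text{whenever }E_k>0>Z_k. \tag{11}$$

If $(P_k,Q_k)$ is bounded, then $|P_k|,|Q_k|\le5f_k/\varepsilon$ for every $k$.

*Proof:* Put $\theta=1/(4M^2)\ge\varepsilon$ and $S_k=\varepsilon P_k+(1+\varepsilon)f_k$. Then

$$\begin{aligned}Z_k&=S_k+(1+\varepsilon)E_k-\kappa_k[E_k]^+,\\ E_{k+1}-E_k&=\alpha(-a_kE_k-b_kZ_k+\eta_kf_k),\\ S_{k+1}-S_k&=\alpha\big(\varepsilon a_kE_k-(1+\varepsilon)\eta_kf_k\big).\end{aligned}$$

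*Step 1: $[E_k]^+\le[S_k]^+/\theta$ for all $k$.* Suppose that $E_k>0$ and $S_k\le\theta E_k$. Then $Z_k\le-(\kappa_k-1-2\theta)E_k<0$, so (11) gives

$$E_{k+1}\ge\Big(1+\frac{\alpha}{2M}\Big)E_k,\qquad S_{k+1}\le(\theta+\alpha\varepsilon M)E_k\le\theta E_{k+1}.$$

By induction $E$ is unbounded, which is a contradiction.

*Step 2: $S_k>4M\eta f_k$ for all $k$.* Put $Y_k=S_k-4M\eta f_k$ and suppose that $Y_k\le0$. Step 1 gives $\varepsilon a_kE_k\le16M^4\varepsilon\eta f_k=\eta f_k/2$. Therefore

$$Y_{k+1}-Y_k\le-\alpha\eta f_k(1/2-8M\eta)<0.$$

So $Y$ is strictly decreasing from $k$ on. Since $f_j\to0$, there is $c>0$ with $S_j\le-c$ for all large $j$. For these $j$ we have $E_j\le0$ by Step 1, and hence $Z_j\le-c$. Thus $E_{j+1}\ge E_j+\alpha c/M$ for all large $j$, which contradicts $E_j\le0$.

*Step 3: $E_k>0$ for all $k$.* If $E_j\le0$, then $\eta_jf_j\le S_j/(2M)$ by Step 2, and

$$E_{j+1}-E_j\le\alpha\Big(3M|E_j|-\frac{S_j}{2M}\Big),\qquad S_{j+1}-S_j\le-\frac{\alpha\varepsilon}M|E_j| . \tag{12}$$

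Suppose that $E_k\le0$. As $3M\alpha\le1$, the first inequality shows that $E_j\le0$ for all $j\ge k$. Since $S>0$, the second gives $\sum_{j\ge t}\alpha|E_j|\le MS_t/\varepsilon$ for $t\ge k$. In particular $E_j\to0$. Summing the first inequality now gives

$$H_t:=\sum_{j\ge t}\alpha S_j\le6M^3S_t/\varepsilon .$$

Hence $H_{t+1}=H_t-\alpha S_t\le\big(1-\alpha\varepsilon/(6M^3)\big)H_t$. On the other hand, $H_t>4\alpha M\eta f_t$ and $f_{t+1}\ge\big(1-\alpha\varepsilon/(8M^3)\big)f_t$. These bounds are incompatible for large $t$.

*Step 4.* By Step 3, $P_k$ increases to a finite limit $P_\infty$, and $E_k\to0$. Both $S_k$ and $Z_k$ then tend to $\varepsilon P_\infty$, which is nonnegative by Step 2. If it were positive, $E$ would eventually decrease by at least a fixed amount per step. Hence $P_\infty=0$, so that $P_k\le0$ and $0<S_k\le2f_k$. It follows that $|P_k|\le2f_k/\varepsilon$, and Step 1 gives $0<E_k\le2f_k/\varepsilon$. Finally, $|Q_k|\le|P_k|+E_k+f_k\le5f_k/\varepsilon$. ■

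### B. Ring Networks

Fix integers $u,v\ge1$, a multiple $R>u$ of $v$, and $s\in\{u,u+1\}$ with $s\ge2$. The positive parameters $\varepsilon,\eta,\delta$ are chosen later. The network has the following users.

- Ring users $A_j$, indexed modulo $R$, have capacity $s+\delta$.
- Gateways $B_j$, indexed modulo $v$, have capacity $R+1$ and empty routes.
- A user $T$ has capacity $1+R\delta$ and an empty route.
- Feeders $F_j$, indexed modulo $R$, have capacity and peak rate $\delta$, and route $(T,A_j)$.

There are $R$ *main flows*. The $j$th has the route

$$(A_{j+1},\dots,A_{j+u},\,B_{j+1},\dots,B_{j+v}).$$

If $s=u+1$, it is the traffic of $A_j$. If $s=u$, it comes from an additional user of capacity $2$ who relays nothing, and $A_j$ has an empty route and $U'_{A_j}(0)\le1/2$. All routes have at most $u+v$ relays.

Dropping is proportional and $\mu^0=0$. We consider two step size rules.

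- *Constant steps* $\alpha_n^+=\alpha$, $\alpha_n^-=\alpha\beta$. We take $X_n=C_n$ for all users, and put $\zeta=\eta$, $\omega_A=1$, $\omega_B=\beta$.
- *Normalized steps* with ratio $\beta$, used only when $s=u+1$. We take $X_{A_j}=X_{B_j}=3/2$ and $X_T=1+R\delta/2$, and put $\zeta=\eta R\delta$, $\omega_A=1/u$, $\omega_B=\beta/R$.

Users of the same type have the same utility. We set $U_T'(x)=(X_T-x)/\zeta$. On a neighborhood of $x=1$ that does not depend on $\delta$, we prescribe

$$U'_{\rm main}(x)=s+v-s(x-1),\qquad U_B'(x)=1-\frac{s(x-1)}{\varepsilon Rv},$$

and we extend these to nondecreasing utilities satisfying Assumption 1. By Lemma 1 and induction, the run is invariant under the shift $j\mapsto j+1$. We write $\mu_A,\mu_B$ for the common prices, $x$ for the main rate, and $x_B$ for a gateway's own rate.

It remains to choose the feeders' utility. The price $\mu_A$ cannot rise once it exceeds both $U'_{\rm main}(0)$ and $U'_{A_j}(0)$. The price $\mu_T$ cannot rise once it exceeds $\mu_T^*=(X_T-1)/\zeta$. For $\alpha\le1$, the sum $\mu_A+\mu_T$ therefore has a bound independent of the feeders' utility. We choose $U_F'(\delta)$ larger than this bound and larger than $1+\mu_T^*$. The feeders then always send at rate $\delta$.

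At the prices $\mu_A=\mu_B=1$, $\mu_T=\mu_T^*$, with all other prices zero, the demands exactly fill every relay. So these demands solve (1), and the optimal main rate is $1$.

**Lemma 6:** Suppose that

$$\Big(\frac{2s}{u+1}-1\Big)\frac{vR}{s}\,\omega_B>\frac{2s}{u+1}\,\omega_A . \tag{13}$$

Then $\varepsilon,\eta,\delta$ and $\delta_0>0$ can be chosen so that $\limsup_k|x^k-1|\ge\delta_0$ for all sufficiently small $\alpha$.

*Proof:* Put

$$P=s(\mu_A-1),\qquad Q=v(\mu_B-1),\qquad f=(x_T-1)/R .$$

*The side traffic.* While $f>0$, user $T$ observes $g_T=Rf$ and forwards $\delta-f$ to each ring user. Thus $f_{k+1}=(1-\alpha\eta_k)f_k$, where $\eta_k=\zeta\alpha_T^+/\alpha$. Under either step size rule, induction gives $\eta_k\in[\eta,2\eta]$ and $0<f_k\le f_0\le\delta$, provided that $2\alpha\eta<1$.

*The ring.* For small $P,Q$ we have $x=1-(P+Q)/s$ and $x_B=1-\varepsilon RQ/s$. If $s=u$, the ring users then have no demand of their own. Define

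$$E=ux+\delta-f-c_A=s(x-1)-f=-P-Q-f .$$

Let $\sigma$ be the fraction forwarded by a ring user. If $E\le0$, then $\sigma=1$ and $g_A=E$. If $E>0$, then $c_A=x\sum_{t=1}^u\sigma^t+(\delta-f)\sigma$, so that

$$E=x\sum_{t=1}^u(1-\sigma^t)+(\delta-f)(1-\sigma),\qquad g_A=c_A\frac{1-\sigma}{\sigma}. \tag{14}$$

Below, $o(1)$ refers to $(P,Q,\delta)\to0$ with $\varepsilon$ fixed. In this limit $\sigma\to1$ and $c_A\to u$. For $E>0$, (14) gives

$$g_A=\Big(\frac2{u+1}+o(1)\Big)E,\qquad sx(1-\sigma^u)=\kappa E,\quad\text{where }\kappa=\frac{2s}{u+1}+o(1).$$

For $E\le0$, set $\kappa=2s/(u+1)$.

*The gateways.* Define

$$Z=\frac sR\,(Rx\sigma^u-c_B). \tag{15}$$

For small $P,Q$, this equals $-P-(1+\varepsilon)Q-\kappa[E]^+$. If $Z\le0$, the gateways drop nothing and $g_B=RZ/s$. If $Z>0$, let $\tau$ be the fraction that they forward. Each gateway occupies each of the $v$ positions on $R/v$ routes, so

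$$\frac RsZ=\frac Rv\,x\sigma^u\sum_{t=1}^v(1-\tau^t),\qquad g_B=\frac Rv\,x\sigma^u(1-\tau^v). \tag{16}$$

In this case $g_B=\big(2/(v+1)+o(1)\big)RZ/s$.

*Choice of constants.* Near $P=Q=0$, and for small $\alpha$, the run therefore has the form in Lemma 5. For each pattern of signs of $E$ and $Z$, the coefficients $a$, $b$ and $\kappa-1$ tend to positive limits that do not depend on $\varepsilon$, $\eta$ or $\alpha$. When $E>0>Z$, we have $a\to2s\omega_A/(u+1)$ and $b\to vR\omega_B/s$.

By (13), we can fix $M$ so that the limits satisfy the coefficient bounds of Lemma 5 and (11) strictly. This fixes $\varepsilon$ and $\eta$. Next choose $\rho<1/4$, and then $\delta\le\varepsilon\rho/10$, so that the linear demand formulas and the coefficient bounds hold on the square $|P|,|Q|\le\rho$. The network is now fixed. Take $\alpha\le1/(3M)$ so small that every step, before projection, changes $P$ and $Q$ by at most $\rho/4$. The projection is then inactive for these prices on the square.

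*The run leaves the square infinitely often.* Otherwise, let $k_0$ be the first time from which it stays in the square. We have $k_0\ge1$ because $P_0=-s$. Lemma 5, applied from time $k_0$, gives $|P_{k_0}|,|Q_{k_0}|\le5\delta/\varepsilon\le\rho/2$. The run was then in the square at time $k_0-1$, which contradicts the choice of $k_0$.

*The rates do not converge.* Let $\delta_0=\varepsilon\rho/(8s(s+1))$, and suppose that $|x^k-1|\le\delta_0$ for all large $k$. Monotonicity of demand gives $|P+Q|\le s\delta_0<\rho/4$ at these times.

If $Q\ge\rho/4$, then $x_B-1\le-2R(s+1)\delta_0$, and (15) gives $g_B\le-R\delta_0$.

If $Q\le-\rho/4$, then $x_B-1\ge2R(s+1)\delta_0$. Moreover $P>0$, so that $E=s(x-1)-f\le s\delta_0$ for either value of $s$. By (14), $x(1-\sigma^u)\le s\delta_0$. Hence $RZ/s\ge R\delta_0$, and (16) gives $g_B\ge R\delta_0/v$.

Outside $[-\rho/4,\rho/4]$, the variable $Q$ therefore moves toward this interval, by at least a fixed amount and at most $\rho/4$ per step. For all large $k$ we then have $|Q|\le\rho/2$ and $|P|\le\rho$. This contradicts the fact that the run leaves the square infinitely often. ■

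### C. Failure of Convergence

We say that an algorithm *fails* on a network if there is $\delta_0>0$ such that, for all sufficiently small $\alpha$, the run from zero prices with proportional dropping has $\limsup_k\|x^k-x^*\|\ge\delta_0$. The size of the recurring error thus does not shrink with the step size. We make no claim about how often it recurs.

**Proposition 2:** Let $h\ge2$.

(a) For every $\Theta_0>4$ there are a network with at most $h$ relays per route and $X_n=C_n$, and constant steps $\alpha_n^+=\alpha$, $\alpha_n^-=\alpha\beta$ with $\Theta=\Theta_0$, for which the algorithm fails.

(b) For every $\beta>\beta_h$ there is a network with at most $h$ relays per route on which the algorithm with normalized steps of ratio $\beta$ fails.

*Proof:* (a) Take $u=1$, $s=2$ and $v=h-1$. Condition (13) becomes $(h-1)R\beta>4$. The largest sets $V(n)$ are those of the gateways, and they have $R+h-2$ elements. Put $\beta=\Theta_0/((h-1)(R+h-2))$, so that $\Theta=\Theta_0$. Then (13) holds when $R$ is a large multiple of $v$.

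(b) Let $u$ attain the minimum in (3), and take $s=u+1$ and $v=h-u$. Condition (13) becomes $\beta>2(u+1)/(uv)=\beta_h$. ■

**Proposition 3:** There is a network of 29 users, with at most three relays per route, $X_n=C_n$, and utilities satisfying Assumption 1, on which the algorithm of [1] with a common step size $\alpha$ fails.

*Proof:* Take $s=u=2$, $v=1$, $R=9$, and constant steps with $\beta=1$. There are $3R+2=29$ users, and (13) reads $3/2>4/3$.

It remains to account for the extra traffic (5). Users with nonempty routes relay nothing, so their prices stay at zero and (5) vanishes for them. The relays have empty routes. Their extra traffic uses only spare capacity and reaches no other relay. The prices and main rates are therefore those of Lemma 6. ■

The feeders in this example remain at their peak rates, so the example lies outside the elasticity hypothesis of [1]. That hypothesis serves in [1] to derive the price update. Proposition 3 shows that small steps alone do not make the resulting update converge under loss.

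## VII. Extensions

### A. Use of Spare Capacity

Suppose that each user $n$ also sends extra traffic at a rate $w_n\ge0$ of at most $\varphi$ times the rate (5), where $0\le\varphi\le1$. Relays do not distinguish it from other traffic. Put

$$\Theta'=h\max_n\alpha_n^+\sum_{m\in G(n)}1/\alpha_m^- .$$

**Proposition 4:** Suppose that the steps are constant and that $D_n$ has Lipschitz constant at most $1/\alpha_n^-$. Let $\gamma=(\sqrt\Theta+\varphi\sqrt{\Theta'})/2$. If $\alpha_{\max}L<2(1-\gamma)$, then the conclusion of Proposition 1 holds under arbitrary dropping.

*Proof:* We have $w_n=0$ for $n\in O$. For $n\notin O$,

$$w_n\le\varphi\min\{|g_n|,\mu_n/\alpha_n^-\}=\varphi|\Delta_n|/\alpha_n^- .$$

Relay $n$ still drops $[g_n]^+$. Now $e_n=g_n+\ell_n-o_n$, where $o_n=\sum_{m\in G(n)}w_m$. The Cauchy–Schwarz inequality gives $\sum_n\alpha_n^+o_n^2\le\varphi^2\Theta'W^-$. The new term therefore lowers the bound on $e\cdot\Delta$ in Lemma 3 by at most

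$$\sum_{n\in O}o_n\Delta_n\le\varphi\sqrt{\Theta'W^+W^-},$$

and (7) holds with the stated $\gamma$. Both $\|e-g\|$ and $\|w\|$ are at most a constant times $\|\Delta\|$, so the proof of Proposition 1 applies. ■

For $\varphi=1$, this is a sufficient condition for the unmodified bandwidth allocation of [1]. Whenever $\Theta<4$ and the steps are small, some $\varphi>0$ is admissible.

### B. Battery Cost

Suppose, as in [1], that user $n$ has a fixed battery cost $p_n$ per unit sent, and that it charges $p_n+\mu_n$. This amounts to replacing $U_n(x)$ by $U_n(x)-x(p_n+\sum_{m\in r_n}p_m)$, which again satisfies Assumption 1. Under the conditions of Proposition 1, the rates then converge geometrically to the maximizer of total utility minus battery cost.

## VIII. Conclusions

Relays can reach socially optimal prices from the traffic they actually receive, provided that prices do not fall too quickly relative to how they rise. For fixed routes, synchronous updates and utilities satisfying Assumption 1, the worst-case thresholds are $\Theta=4$ for arbitrary dropping and $\beta=\beta_h$ for proportional dropping with normalized steps.

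We have not decided the boundary cases, which include equal normalized steps on routes with five relays. We have also not addressed the question raised in [1] of strategic pricing when the external demand is not very elastic.
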